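# Deciding The Existence Of Complete Finite Prefixes For Monotone High-level Petri Nets

Claude

*Autonomous unpublished manuscript*

**Abstract.** The symbolic unfolding of a high-level Petri net has a complete finite prefix exactly if a fixed number of firings suffices to reach each reachable marking. We show that this property is decidable, and Ackermann-complete, for safe nets with natural numbers as colors and Presburger guards, provided that the transitions on control cycles are monotone. Such nets can simulate unbounded P/T nets, and their transitions can be enabled in infinitely many modes. The underlying theorem decides whether the iteration of monotone Presburger relations from a Presburger set becomes stationary. In particular, it decides whether a given set of accelerated loops suffices to explore a P/T net. In contrast, termination of the generalized ERV-algorithm, with its original cut-off criterion and a size-respecting adequate order, is undecidable even for monotone nets that reach all their markings within three firings.

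**Keywords:** High-level Petri Nets, Unfoldings, Symbolic Compactness, Vector Addition Systems, Decidability

## Introduction

The *unfolding* of a P/T Petri net describes its runs as partial orders. In [21], McMillan shows how to extract from the unfolding of a bounded net a *complete finite prefix*, which represents every reachable marking. Esparza, Römer, and Vogler refine the construction in [7]. Their procedure is known as the ERV-algorithm. For *high-level Petri nets* [16], whose tokens carry data, Chatain and Jard introduce in [4] the *symbolic unfolding*, in which one event stands for many firing modes.

In [24], Würdemann, Chatain, Haar, and Panneke construct complete finite prefixes of symbolic unfoldings. They observe that such a prefix can exist although the net has infinitely many reachable markings. It exists precisely if the number of firings needed to reach a marking is bounded, and they call such nets *symbolically compact*. Their generalized ERV-algorithm can diverge on a symbolically compact net, whereas a variant with a more expensive cut-off criterion always terminates on these nets. Two questions remain. First, symbolic compactness is an assumption on the input, and no method for deciding it is given. Second, they ask for which nets the original criterion suffices.

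The first question is difficult already for counters. For a P/T net with one initial marking it is the boundedness problem, solved by Karp and Miller in [17]. With infinitely many initial markings or modes, this connection is lost. Under Presburger guards, a symbolically compact net has a semilinear reachability set, and semilinearity is decidable for P/T nets [14, 11, 10]. However, semilinearity is not sufficient (Example 1.3). In [18], Leroux proves that a semilinear reachability set can be explored in boundedly many steps after accelerating *suitable* loops. This does not say whether *given* transitions suffice. The boundedness properties decided in [3, 5] concern the set of all runs. Symbolic compactness instead bounds the best run to each marking, and in this respect resembles Hashiguchi's limitedness problem [13].

In this paper, we decide symbolic compactness for safe nets with Presburger guards over $\mathbb N$ in which the transitions on control cycles are *monotone*: a surplus on an input color can be passed on to an output color. The other transitions are unrestricted. The problem is Ackermann-complete, and it becomes undecidable if cycles may also reset a color. The proof decides, more generally, whether forward symbolic exploration terminates for monotone Presburger relations. To our knowledge this was not known, even for P/T nets with a prescribed set of accelerated loops.

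The idea is geometric. The markings produced by one sequence of transitions form finitely many translates of a monoid, and by monotonicity this monoid grows when transitions are inserted into the sequence. Up to a set of smaller dimension, the question becomes whether finitely many of the corresponding convex cones cover a region. This depends only on the subwords of the firing sequences and on the continuous relaxation of the net, and we show how to decide it. We then treat the remainder by descending in dimension, a strategy taken from [18, 11, 10].

For the second question, we prove that the nets on which the original criterion suffices have no decidable description, even among symbolically compact monotone nets. The reason is that cut-off events can act as zero tests.

## 1. High-level Petri nets & monotone guards

### 1.1. Nets and prefixes

We use the formalism of [4, 24] with $\mathbb N$ as the set of colors. A net has finite sets $P$ of places and $T$ of transitions. Arcs are labeled by variables, with at most one arc from one node to another, and each transition has a Presburger formula as its guard. A *mode* is an assignment satisfying the guard. Firing in a mode consumes and produces the assigned colors. There are finitely many initial markings, all marking the same set $P_0$ of places. All nets are assumed to be *safe*: no reachable marking has two tokens on one place.

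A net is *symbolically compact* if, for some $n$, each reachable marking is reachable by at most $n$ firings. We use the following result.

**Lemma 1.1 ([24, Sec. 4]).** The symbolic unfolding has a complete finite prefix if and only if the net is symbolically compact. If $n$ is a bound as above, the events of depth at most $n+1$ form such a prefix.

Further notions about unfoldings are needed only in Sec. 5.

### 1.2. The class of monotone nets

Some places may be designated as *control places*. On these, the initial markings and the guards allow only the color $0$. The other places are *data places*. The *effect* $E_t$ of a transition $t$ is the set of pairs $(x,y)$ such that, in some mode, $t$ consumes the colors $x$ from its data input places and produces the colors $y$ on its data output places. We write $e_p$ for unit vectors.

The *skeleton graph* has an edge labeled $t$ from $S\subseteq P$ to $(S\setminus{}^\bullet t)\cup t^\bullet$ whenever ${}^\bullet t\subseteq S$ and $(S\setminus{}^\bullet t)\cap t^\bullet=\emptyset$. We keep only the part reachable from $P_0$. Every firing sequence of a safe net follows a path of this graph. A transition is *recurrent* if it labels an edge on a cycle.

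**Definition 1.2 (Class $\mathbf N_{\mathrm{mon}}$).** A transition $t$ is *monotone* if there is a partial injection $\pi$ from its data input places to its data output places such that $E_t$ is closed under adding

1. $(e_p,e_{\pi(p)})$ for every $p$ in the domain of $\pi$,
2. $(e_p,0)$ for every other data input place $p$, and
3. $(0,e_q)$ for every data output place $q$ outside the image of $\pi$.

The class $\mathbf N_{\mathrm{mon}}$ of *monotone nets* consists of the safe nets in which all recurrent transitions are monotone.

Transitions of P/T nets are monotone when token counts are stored as colors. So are nondeterministic updates such as $x\le x'\le 2x$, or $x'+y'=x+y$, or the choice of an arbitrary positive color. With colors in $\mathbb N$, the class contains the running example of [24] and the net of [24, Sec. 4.2] on which the generalized ERV-algorithm diverges.

**Example 1.3.** A first transition, which fires once, produces colors $x$ and $y$ on two places under the guard $y\le x\lor x=0$. A recurrent transition replaces $y$ by any $y'$ with $y\le y'\le 2y$. Every pair in $\mathbb N^2$ is reachable. However, $n+1$ firings give only the pairs with $x=0$ or $y\le 2^nx$, so no complete finite prefix exists.

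Now change the first guard to $y\le x\lor y\ge 100x$. The reachable markings stay the same, but eight firings suffice for each of them.

Our main result is the following.

**Theorem 1.4.** Deciding whether the symbolic unfolding of a net in $\mathbf N_{\mathrm{mon}}$ has a complete finite prefix is Ackermann-complete. If such a prefix exists, one can be constructed in Ackermannian time.

### 1.3. Semilinear sets and vector addition systems

A *linear set* has the form $b+\Pi$, where $\Pi$ is a finitely generated submonoid of $\mathbb N^r$. Finite unions of linear sets are *semilinear*. They are the Presburger-definable sets, and each is a finite union of linear sets with linearly independent generators [9]. These conversions, as well as Boolean operations and projections, take elementary time.

The *dimension* of a set $X\subseteq\mathbb Q^r$ is the least $s$ such that finitely many affine subspaces of dimension $s$ cover $X$. We put $\dim\emptyset=-1$. The dimension of $b+\Pi$ is that of the span of $\Pi$. We call $X$ *thin* if $\dim X<r$. A *cone* is a convex cone in $\mathbb Q^r$ containing $0$. A finitely generated cone is an intersection of finitely many closed half-spaces.

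We use the fast-growing functions $F_k$ and the class Ackermann as in [23]. "Time $F_{O(k)}$" means time at most $F_{ck+c}$ of the input size, for an absolute constant $c$. This form of bound is preserved by composition with elementary functions, and by composing $O(k)$ such bounds.

A *vector addition system with states* (VASS) is a finite automaton with counters over $\mathbb N$, initially zero. Each edge adds an integer vector to the counters and is labeled by a letter or the empty word. Its *language* consists of the labels of the runs ending in the final state with all counters zero.

**Theorem 1.5 ([19, 12, 10]).** For a VASS with $k$ counters, the following can be done in time $F_{O(k)}$.

- **(a)** Decide whether its language is empty, and otherwise compute one of its words [19].
- **(b)** Compute a finite automaton for the set of scattered subwords of its language ([12], with the bound from [19, Sec. 6]).
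- **(c)** Let $X\subseteq\mathbb N^r$ be the set of $y$ such that the final state is reachable with counter values $(0,y)$. Compute finitely many linear sets $Z_j$, with generating sets $G_j$, that cover $X$ and have the following property. If $x\in Z_j$, and $v$ is a combination of all elements of $G_j$ with positive integer coefficients, then $x+iv\in X$ for all large $i$ [10, Defs. V.1 and V.3, Thm. VI.4].

## 2. From nets to monotone systems

We first separate control from data. The resulting model is a normal form of the monotone extended VASS with semilinear labels that Guttenberg, Czerwiński, and Lasota study in [10].

**Definition 2.1 (Monotone system).** A *monotone system* $\mathcal S$ consists of disjoint finite alphabets $\Sigma_{\mathrm{in}},\Sigma,\Sigma_{\mathrm{fin}}$, a regular language $K\subseteq\Sigma_{\mathrm{in}}\Sigma^*\Sigma_{\mathrm{fin}}$, numbers $d$ and $r$, and a linear set $L_a=b_a+\Pi_a$ for each letter $a$, where

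- $L_a\subseteq\mathbb N^d$ for *initial* letters $a\in\Sigma_{\mathrm{in}}$,
- $L_a\subseteq\mathbb N^d\times\mathbb N^d$, with $(e_j,e_j)\in\Pi_a$ for all $j$, for *inner* letters $a\in\Sigma$,
- $L_a\subseteq\mathbb N^d\times\mathbb N^r$ for *final* letters $a\in\Sigma_{\mathrm{fin}}$.

From now on, a *word* is an element of $\Sigma_{\mathrm{in}}\Sigma^*\Sigma_{\mathrm{fin}}$, and its length $|w|$ is the number of its inner letters. The set $L_w\subseteq\mathbb N^r$ is obtained by applying the relations of the letters of $w$, in order, to the set of its initial letter. We put

$$\mathit{Out}=\bigcup_{w\in K}L_w,\qquad \mathit{Out}_n=\bigcup_{w\in K,\ |w|\le n}L_w .$$

The system is *compact* if $\mathit{Out}=\mathit{Out}_n$ for some $n$.

We may compose all final relations with a semilinear relation, for instance to restrict the outputs to a semilinear set. After splitting the final letters, this gives a monotone system with the same $d$ and $\Sigma$.

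**Lemma 2.2.** From $N\in\mathbf N_{\mathrm{mon}}$ one can compute in elementary time a monotone system in which $\mathit{Out}_n$ encodes exactly the markings reachable by at most $n$ firings.

*Proof.* Let $D$ be the set of data places. A pair $(S,x)$ with $x\in\mathbb N^D$ represents the marking that marks exactly $S$ and has the colors $x$ on $S\cap D$. The other entries of $x$ are arbitrary. To an edge $S\xrightarrow{t}S'$ of the skeleton graph we assign the relation $R$ of all $(x,y)$ such that $t$ leads from $(S,x)$ to $(S',y)$.

Let $t$ be monotone with injection $\pi$. Extend $\pi$ by the identity on $(S\setminus{}^\bullet t)\cap D$, and then arbitrarily to a permutation $\hat\pi$ of $D$. Then $R$ is closed under adding every $(e_p,e_{\hat\pi(p)})$. Indeed, for the pairs added arbitrarily, $R$ is closed under adding $(e_p,0)$ and $(0,e_{\hat\pi(p)})$ separately.

We store in the finite control a bijection $\tau$ from $D$ to a set of counters, and replace it by $\tau\circ\hat\pi^{-1}$ along the edge. On the counters, the relation is then closed under adding every $(e_j,e_j)$. Edges of non-monotone transitions keep $\tau$ and are called *special*. They lie on no cycle of the skeleton graph, so a path contains at most $h=2^{|P|}$ of them.

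To remove the special edges, use blocks of counters $X_0,\dots,X_h,Y_1,\dots,Y_h$. Initially, $X_0$ represents an initial marking, and $X_i=Y_i$ is arbitrary for $i\ge1$. The control remembers the special edges taken so far. After $i$ of them, ordinary edges act on $X_i$ and leave the other blocks unchanged. Special edges change no counter.

The final relation is selected by the control. It checks, for all $1\le j\le i$, that $(X_{j-1},Y_j)$ lies in the relation of the $j$-th special edge. It then outputs the marking represented by $X_i$ as a vector in $\mathbb N^P$, with $0$ for an empty place and $c+1$ for the color $c$.

Finally, write each of these sets as a union of linear sets, with one letter for each. Adding the generators $(e_j,e_j)$ to the inner letters does not change the unions. ∎

A VASS can simulate a monotone system, although it needs unboundedly many steps for one letter.

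**Lemma 2.3.** One can compute in elementary time a VASS with $2d+r$ counters that has a run labeled $w$ to its final state with counter values $(0,0,y)$ if and only if $w\in K$ and $y\in L_w$. For every semilinear $Y$, the set $\{w\in K\mid L_w\cap Y\ne\emptyset\}$ is the language of a VASS with $2d+r$ counters, also computable in elementary time.

*Proof.* The counters form blocks $x,x',y$, and the states check membership in $K$. An initial letter adds its base and any number of its generators to $x$.

An inner letter first moves any number of tokens from $x'$ to $x$. It then applies its base once and its generators any number of times, where applying $(u,v)$ subtracts $u$ from $x$ and adds $v$ to $x'$. The sum $x+x'$ thereby changes from $U+z$ to $V+z$, for some $(U,V)\in L_a$ and $z\ge0$. This pair lies in $L_a$, and every pair of $L_a$ can be realized in this way.

A final letter works likewise but adds $v$ to $y$. Ending with $x=x'=0$ forces $z=0$ in this last step. For the second claim, subtract a vector of $Y$ from $y$ at the end. ∎

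## 3. Covering by cones

Fix a monotone system with $r\ge1$, and let $k=d+r+|\Sigma|$. In this section we decide whether $\mathbb N^r\setminus\mathit{Out}_n$ is thin for some $n$.

### 3.1. Cones of words and patterns

Let $C_a$ be the cone generated by $\Pi_a$. For a word $w$, define $\Pi_w$ and $C_w$ like $L_w$, using $\Pi_a$ and $C_a$, respectively, in place of $L_a$. We write $w\sqsubseteq w'$ if the word $w$ is obtained from $w'$ by deleting inner letters.

**Lemma 3.1.** The monoid $\Pi_w$ is finitely generated, it generates the cone $C_w$, and $L_w=B_w+\Pi_w$ for a finite, possibly empty set $B_w$. If $w\sqsubseteq w'$, then $\Pi_w\subseteq\Pi_{w'}$ and $C_w\subseteq C_{w'}$.

*Proof.* Introduce a variable for the multiplicity of each generator at each position of $w$. Equating the output of each position with the input of the next gives a linear system $Az=c$. The set $L_w$ is an affine image of its natural solutions. The sets $\Pi_w$ and $C_w$ are the corresponding linear images of the natural and of the nonnegative rational solutions of $Az=0$. The first claim follows from Dickson's lemma and by clearing denominators. The second holds because $\Pi_a$ contains the identity relation for every inner letter $a$. ∎

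A *pattern* is an expression $J=aA_1\cdots A_\ell a'$ with an initial letter $a$ and a final letter $a'$. Each *atom* $A_j$ is an inner letter or a star $\Gamma^*$ with $\Gamma\subseteq\Sigma$. The word $J[i]$ is obtained by replacing each star $\{\gamma_1,\dots,\gamma_s\}^*$ by $(\gamma_1\cdots\gamma_s)^i$. A word *belongs to* $J$ if it is $\sqsubseteq J[i]$ for some $i$. We define

$$C_J=\bigcup_{i}C_{J[i]} .$$

The union is increasing, so $C_J$ is a cone, but it need not be closed. We describe it through Fraca and Haddad's characterization of reachability in continuous Petri nets [8] (see also [2]). We repeat their argument because we need its quantitative content.

**Lemma 3.2.** A Boolean combination of homogeneous linear inequalities defining $C_J$ is computable in elementary time. Each $v\in C_J$ lies in $C_{J[i]}$ for some $i$ elementary in the sizes of $\mathcal S$, $J$, and $v$.

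*Proof.* Consider a star $\Gamma^*$. View the generators $t=(u_t,v_t)$ of all $\Pi_\gamma$ with $\gamma\in\Gamma$ as transitions. Firing $t$ with a rational amount $\lambda\ge0$ leads from $z+\lambda u_t$ to $z+\lambda v_t$, where $z\ge0$. Such a firing is a step of some $C_\gamma$. Conversely, a step of $C_\gamma$ is a sequence of firings. Since every letter can also act as the identity, a sequence of $i$ firings is realized by $(\gamma_1\cdots\gamma_s)^i$. Thus the star contributes exactly the reachability relation of these firings.

We claim that $y\ge0$ is reachable from $x\ge0$ if and only if there is a vector $\mu\ge0$, with support $U$, such that

1. $y=x+\sum_t\mu_t(v_t-u_t)$,
2. $U$ has an enumeration $t_1,t_2,\dots$ with $\operatorname{supp}u_{t_i}\subseteq\operatorname{supp}x\cup\bigcup_{j<i}\operatorname{supp}v_{t_j}$ for all $i$, and
3. condition 2 also holds with $y$ in place of $x$ and with $u$ and $v$ exchanged.

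For necessity, order the transitions by their first firing, and by their last firing in reverse.

For sufficiency, fire $t_1,t_2,\dots$ from $x$ with amounts $\delta,\delta^2,\dots$. For small $\delta>0$ this is possible, and it leads to a vector $x'$ that is positive in every coordinate touched by $U$. Symmetrically, we find such a vector $y'$ from which $y$ is reached. The unused part $\mu'$ of $\mu$ is nonnegative. Now perform $M$ rounds, each firing every $t\in U$ with amount $\mu'_t/M$. Between rounds, the vector lies on the segment from $x'$ to $y'$, where the touched coordinates are bounded away from zero. Hence all firings are possible for large $M$. Both $\delta$ and $M$ can be chosen with bit length polynomial in that of $x$, $y$, $\mu$, and the generators.

Conditions 1–3 are Boolean combinations of homogeneous linear inequalities. Quantifying over the vectors $\mu$ and the vectors between the atoms gives an existential formula for $C_J$, and quantifier elimination proves the first claim. For $v\in C_J$, this formula has a witness of elementary size. The construction above then proves the second claim. ∎

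### 3.2. A common modulus

Cones do not record divisibility. We therefore need one modulus that works for all words. Call a word $w$, whether in $K$ or not, *full* if $\dim C_w=r$.

**Lemma 3.3.** One can compute in time $F_{O(k)}$ a number $m\ge1$ such that, for every full word $w$, the group generated by $\Pi_w$ contains $m\mathbb Z^r$.

The existence of $m$ follows from Lemma 3.1 and Higman's lemma. For the bound, we split stars into stars over smaller alphabets. A similar decomposition is used for continuous counters in [1].

*Proof.* We show that every full word $w$ has a full word $w'\sqsubseteq w$ of length at most $F_{O(k)}$ of the size of $\mathcal S$. By Lemma 3.1, we can then take for $m$ the product of the indices in $\mathbb Z^r$ of the groups of all full words up to this length.

By Lemma 3.2, a cone $C_J$ of dimension $r$ contains $r$ independent vectors of elementary size. The same lemma then gives a bound $f(\ell)$, elementary in $\ell$ and the size of $\mathcal S$, such that $J[f(\ell)]$ is full whenever $J$ has at most $\ell$ atoms and $\dim C_J=r$.

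We maintain a pattern $J$ and a factorization of $w$ along its atoms. A letter is matched by that letter, and $\Gamma^*$ by a factor over $\Gamma$. We start with the single atom $\Sigma^*$. Since $w$ belongs to $J$, we always have $\dim C_J=r$.

Let $J$ have $\ell$ atoms. Suppose that the factor of each star $\{\gamma_1,\dots,\gamma_s\}^*$ contains $(\gamma_1\cdots\gamma_s)^{f(\ell)}$ as a subword. Then $w'=J[f(\ell)]$ is full and $w'\sqsubseteq w$, and we stop.

Otherwise, the factor $u$ of some star $\Gamma^*$ does not contain the required word $z_1\cdots z_M$. Greedy matching gives $u=u_1z_1u_2\cdots z_{j-1}u_j$, where $j\le M$ and $u_i$ avoids $z_i$. We replace the star by

$$(\Gamma\setminus\{z_1\})^*\,z_1\cdots z_{j-1}\,(\Gamma\setminus\{z_j\})^*$$

and start a new round. This process terminates, since each round replaces a star by finitely many stars over smaller alphabets.

It remains to bound the final number of atoms. Take $\ell$ to be at least the size of $\mathcal S$. One round leads from at most $\ell$ to at most $E(\ell)$ atoms, for an increasing elementary function $E$. Put $h_0(\ell)=\ell$ and $h_j(\ell)=(h_{j-1}\circ E)^{\ell+1}(\ell)$.

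Consider consecutive rounds that start with at most $\ell$ atoms and split only stars over at most $j$ letters. They create no star over $j$ letters, so at most $\ell$ of them split such a star. These separate at most $\ell+1$ sequences of rounds that split only smaller stars. By induction on $j$, we end with at most $h_j(\ell)$ atoms. As $h_{|\Sigma|}$ is bounded by $F_{O(k)}$, so is the length of $w'$. ∎

### 3.3. The covering criterion

Fix $m$ as in Lemma 3.3. For a residue class $\rho\in\mathbb Z^r/m\mathbb Z^r$, let

$$K_\rho=\{w\in K\mid L_w\cap\rho\ne\emptyset\}.$$

**Proposition 3.4.** The set $\mathbb N^r\setminus\mathit{Out}_n$ is thin if and only if, for every class $\rho$, the cones $C_w$ with $w\in K_\rho$ and $|w|\le n$ cover $\mathbb Q_{\ge0}^r$.

*Proof.* Suppose that the cones for some $\rho$ do not cover the orthant. They are finitely many and closed, so some ball inside the orthant, with center $v$ and radius $2\varepsilon$, avoids all of them. For large $t$, the ball with center $tv$ and radius $t\varepsilon$ then avoids all the corresponding sets $B_w+C_w$. The points of $\rho$ in this ball lie outside $\mathit{Out}_n$, because words outside $K_\rho$ produce no point of $\rho$. As $t$ grows, these points contain arbitrarily large $r$-dimensional grids. Hence they do not form a thin set.

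Conversely, suppose that the cones for $\rho$ cover the orthant. Then the cones of the full words among them already cover it, since their union is closed and the other cones are thin. Let $w$ be one of these full words, and choose $y\in L_w\cap\rho$. We have $y+\Pi_w\subseteq\mathit{Out}_n$. It therefore suffices to show that $(C_w\cap\rho)\setminus(y+\Pi_w)$ is thin.

We use the classical conductor argument. Let $p_1,\dots,p_s$ generate $\Pi_w$, and let $G$ be the group they generate. Every element of $C_w\cap G$ is the sum of an element of $\Pi_w$ and an element of the finite set $U=G\cap\sum_i[0,1]p_i$. Write each $u\in U$ as $u'-u''$ with $u',u''\in\Pi_w$, and let $c$ be the sum of all $u''$. Then $c+(C_w\cap G)\subseteq\Pi_w$.

For $x\in\rho$ we have $x-y-c\in G$, by the choice of $m$. So if $x\in C_w\cap\rho$ is not in $y+\Pi_w$, then $x-y-c\notin C_w$. Describe $C_w$ by finitely many inequalities $\varphi\ge0$ with nonzero integer linear forms $\varphi$. For one of them, $0\le\varphi(x)<\varphi(y+c)$. Thus all such $x$ lie on finitely many hyperplanes. ∎

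It is not enough to check that the limit cones $C_J$ cover the orthant. In the first net of Example 1.3, the cones $\{y\le2^nx\}$ and the ray $\{x=0\}$ together cover the quadrant, but no finite subfamily does. The next lemma detects this situation.

**Lemma 3.5.** Let cones $C_1,\dots,C_s\subseteq\mathbb Q_{\ge0}^r$ be given by Boolean combinations of homogeneous linear inequalities. One can decide in elementary time whether there are finitely generated cones $D_i\subseteq C_i$ that cover $\mathbb Q_{\ge0}^r$, and compute them if so.

*Proof.* Partition the orthant into *faces* according to the signs of the coordinates and of all linear forms in the input. Each face is contained in or disjoint from each $C_i$. Choose a point $v_\sigma$ in every face $\sigma\ne\{0\}$. A *flag* is a sequence $\sigma_1,\dots,\sigma_l$ of distinct nonzero faces, each contained in the closure of the next. We claim that the $D_i$ exist if and only if

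$$\text{for every flag, some } C_i \text{ contains all of } v_{\sigma_1},\dots,v_{\sigma_l}. \tag{1}$$

Condition (1) can be checked in elementary time.

Assume (1), and let $D_i$ be generated by the points $v_\sigma$ that lie in $C_i$. Given a point in a face $\sigma\neq\{0\}$, subtract the largest multiple of $v_\sigma$ that keeps it in the closure of $\sigma$. The result lies in a smaller face of this closure. By induction, the point is a nonnegative combination of the chosen points of one flag. It therefore lies in some $D_i$.

Conversely, let the $D_i$ be given and fix a flag. For $\varepsilon>0$ and $j\le l$, the point

$$x_j(\varepsilon)=v_{\sigma_1}+\varepsilon v_{\sigma_2}+\dots+\varepsilon^{j-1}v_{\sigma_j}$$

lies in $\sigma_j$. Some $D_i$ contains $x_l(\varepsilon)$ for arbitrarily small $\varepsilon$. For each inequality $\varphi\ge0$ defining $D_i$, the first nonzero number among $\varphi(v_{\sigma_1}),\dots,\varphi(v_{\sigma_l})$, if any, must then be positive. Hence $x_j(\varepsilon)\in D_i$ for all $j$ and all small $\varepsilon$. So $C_i$ meets every $\sigma_j$, and therefore contains every $\sigma_j$. ∎

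**Proposition 3.6.** One can decide in time $F_{O(k)}$ whether $\mathbb N^r\setminus\mathit{Out}_n$ is thin for some $n$, and compute such an $n$ if it exists.

*Proof.* Compute $m$, and treat each class $\rho$ as follows. By Lemma 2.3 and Theorem 1.5(b), we obtain a finite automaton for the words that are $\sqsubseteq$ some word of $K_\rho$. The paths through its strongly connected components give patterns $J_1,\dots,J_s$ to which exactly these words belong.

We claim that finitely many cones $C_w$ with $w\in K_\rho$ cover the orthant if and only if some finitely generated cones $D_i\subseteq C_{J_i}$ cover it.

Given the words, let $D_i$ be the sum of the cones of those that belong to $J_i$. It is contained in $C_{J_i}$ by convexity. Given the $D_i$, the generators of $D_i$ lie in $C_{J_i[j]}$ for some $j$. There is a word $w_i\in K_\rho$ with $J_i[j]\sqsubseteq w_i$, and $D_i\subseteq C_{w_i}$ by Lemma 3.1. This proves the claim.

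Lemmas 3.2 and 3.5 decide whether the $D_i$ exist. By Proposition 3.4, the answer is positive exactly if they exist for every $\rho$. In that case, Lemma 3.2 bounds $j$, and we find $w_i$ by applying Theorem 1.5(a) to the words of $K_\rho$ that contain $J_i[j]$ as a subword. We return the greatest length of all these words. ∎

## 4. Deciding symbolic compactness

### 4.1. The algorithm

The set $\mathit{Out}$ need not be semilinear. We therefore work with the overapproximation from Theorem 1.5(c), which is tight in the following sense.

**Lemma 4.1.** Let $X\neq\emptyset$ and $Z=\bigcup_jZ_j$ be as in Theorem 1.5(c), and let $s=\dim Z$. Then $\dim(Z\setminus Y)<s$ for every semilinear $Y\supseteq X$. In particular, $\dim X=s$.

*Proof.* Otherwise some $Z_j\setminus Y$ contains a linear set $x+\Pi$ of dimension $s$. The generators of $\Pi$ lie in the cone generated by $G_j$, and they span the same space as $G_j$. Their sum therefore lies in the relative interior of this cone. A positive integer multiple $v$ of the sum is thus a combination of all of $G_j$ with positive integer coefficients. So $x+iv\in X\subseteq Y$ for large $i$, a contradiction.

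If $X$ were covered by finitely many affine subspaces of dimension below $s$, their natural points would form a semilinear set $Y$ contradicting the first claim. ∎

**Algorithm 1 (Compactness of a monotone system).** Set $n\leftarrow0$ and repeat the following round.

1. Apply Theorem 1.5(c) to $X=\mathit{Out}\setminus\mathit{Out}_n$, obtaining $Z$. If $Z=\emptyset$, return "compact with bound $n$". Otherwise let $s=\dim Z$.
2. If $s=0$, find for each point of $Z$ a word of $K$ producing it. Raise $n$ to the greatest of their lengths, and start the next round.
3. Write $Z$ as a union of linear sets with independent generators. For each of these sets $x+\mathbb Nq_1+\dots+\mathbb Nq_s$ that has exactly $s$ generators, compose the final relations with $\{(x+\sum_i z_iq_i,\ z)\mid z\in\mathbb N^s\}$. Apply Proposition 3.6 to the resulting system with outputs in $\mathbb N^s$.
4. If one of the answers is negative, return "not compact". Otherwise replace $n$ by the maximum of $n$ and the returned bounds.

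**Theorem 4.2.** Compactness of a monotone system is decidable in time $F_{O(k)}$, where $k=d+r+|\Sigma|$. For a compact system, a number $n$ with $\mathit{Out}=\mathit{Out}_n$ is computable in the same time.

*Proof.* Since $\mathit{Out}_n$ is semilinear, $X$ is the output set of a monotone system with the same $d$ and $r$. By Lemma 2.3, step 1 is effective. We have $Z=\emptyset$ exactly if $X=\emptyset$, so positive answers are correct.

If $s=0$, then $X$ is finite, and Lemma 4.1 with $Y=X$ gives $Z=X$. Lemma 2.3 and Theorem 1.5(a) provide the words in step 2, and the next round returns.

Now let $s\ge1$. The maps $z\mapsto x+\sum_iz_iq_i$ are injective and affine, so they preserve dimension. Hence all answers in step 3 are positive if and only if

$$\dim(Z\setminus\mathit{Out}_{n'})<s\quad\text{for some } n'. \tag{2}$$

If the system is compact, then $X\subseteq\mathit{Out}_{n'}$ for some $n'$, and Lemma 4.1 gives (2). So negative answers are correct.

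If the round ends with the new bound $n'$, then $\mathit{Out}\setminus\mathit{Out}_{n'}\subseteq Z\setminus\mathit{Out}_{n'}$. This set has dimension below $s=\dim X$. The dimension of $X$ thus decreases, and there are at most $r+2$ rounds.

All systems built by the algorithm have the same $d$ and $\Sigma$, and output dimension at most $r$. Each round therefore takes time $F_{O(k)}$ in the current $n$ and the size of $\mathcal S$. Composing these bounds proves the claim. ∎

### 4.2. The lower bound

**Proposition 4.3.** Symbolic compactness is Ackermann-hard, already for safe nets in which all transitions are monotone.

*Proof.* The *finite containment problem* is Ackermann-hard [20, 15] (see also [23]). Its input consists of two P/T nets $V_1,V_2$ with the same places and finite reachability sets $R_1,R_2$. It asks whether $R_1\subseteq R_2$.

Use one data place for each of these places and a further data place $z$, all with initial color $0$. A control token moves from a start place to $q_1$ or $q_2$, while the initial marking of $V_1$ or $V_2$ is added to the colors. In $q_i$, the transitions of $V_i$ act on the colors. From $q_1$, the control token can move to $q_3$ without changing any color. From $q_2$, it can move to $q_3$ while increasing $z$ by an arbitrary amount. In $q_3$, a transition increments $z$. All transitions are monotone.

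If $R_1\subseteq R_2$, every reachable marking with control in $q_3$ is reached through $q_2$ by at most $|R_2|+1$ firings. Only finitely many other markings are reachable, so the net is symbolically compact. If $x\in R_1\setminus R_2$, the marking $(q_3,x,z)$ is reachable for every value of $z$, but needs at least $z$ firings. ∎

*Proof of Theorem 1.4.* By Lemmas 1.1 and 2.2, a complete finite prefix exists exactly if a monotone system of elementary size is compact. Theorem 4.2 decides this in Ackermannian time and returns a bound $n$. The events of depth at most $n+1$ can then be constructed in time elementary in $n$ and the size of the net. Proposition 4.3 gives hardness. ∎

Monotonicity cannot simply be dropped. If recurrent transitions may also set a color to $0$, they simulate reset nets. There, each marking has finitely many successors, so symbolic compactness means that the reachability set is finite. For reset nets, this is undecidable [6].

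### 4.3. Consequences beyond unfoldings

**Corollary 4.4.** In each of the following cases, the existence of $n$ is decidable in Ackermannian time.

- **(i)** Given a Presburger relation $R\subseteq\mathbb N^d\times\mathbb N^d$ closed under adding all $(e_j,e_j)$: is $R^*=R^0\cup\dots\cup R^n$?
- **(ii)** Given a P/T net, a Presburger set of initial markings, and transition sequences $\sigma_1,\dots,\sigma_l$: is every reachable marking reached by at most $n$ blocks, each a single transition or a power of some $\sigma_i$?
- **(iii)** Given a P/T net and a Presburger set of initial markings: is every reachable marking reached by at most $n$ steps, each firing a multiset of transitions concurrently?

*Proof.* For (i), use $2d$ counters and the initial set $\{(x,x)\mid x\in\mathbb N^d\}$. Apply $R$ to the second block, and output both blocks. For (ii) and (iii), the relation of one block or one step is Presburger-definable and closed under adding all $(e_j,e_j)$. In each case Theorem 4.2 applies. ∎

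## 5. Undecidability of termination under the original cut-off criterion

We recall the generalized ERV-algorithm from [24, Sec. 2]. For an event $e$, let $[e]$ consist of $e$ and the events causally before it. Let $\mathcal M([e])$ be the set of markings obtained by executing $[e]$ in all possible modes. We fix an adequate order $\prec$ that *respects size*, meaning that configurations with fewer events are smaller. All concrete orders considered in [21, 7, 24] have this property.

The algorithm repeatedly adds an event $e$ with $\prec$-minimal $[e]$, among the possible extensions that have no cut-off event before them. It stops when there is none. The event $e$ is a *cut-off event* if

$$\mathcal M([e])\subseteq\bigcup_{[e']\prec[e]}\mathcal M([e']),$$

where, as in [7], $e'$ ranges over the events of the prefix under construction.

**Theorem 5.1.** From a two-counter machine one can construct a safe net with the following properties. All its transitions are monotone, and each reachable marking is reached by at most three firings. For every size-respecting adequate order, the generalized ERV-algorithm terminates on the net if and only if the machine halts. Hence termination is undecidable for symbolically compact nets in $\mathbf N_{\mathrm{mon}}$.

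The net guesses the outcomes of zero tests. We arrange that exactly the wrong guesses become cut-off events.

*Proof.* The machine is deterministic and starts in state $q_0$ with both counters zero. We may assume that it has at least one test instruction. Halting of such machines is undecidable [22].

The net has data places $c_1,c_2,c_3$ with initial color $0$. Its control places are an initially marked place $\mathit{start}$, two places $s_0,s_1$, and the *locations*. These are the states $q$ of the machine, together with a place $\hat q$ for each test state $q$. All transitions except $\mathit{switch}$ consume and produce the three data tokens.

- $\mathit{go}$ consumes $\mathit{start}$, marks $q_0$ and $s_1$, and keeps the colors.
- *Simulating* transitions perform the increments and decrements of the machine on $c_1,c_2$. The zero branch of a test state $q$ leads to $\hat q$ and from there to its target, without checking the counter. Each simulating transition also increments $c_3$.
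- If $q$ tests counter $i$, then $\mathit{fake}_q$ consumes $\mathit{start}$, marks $\hat q$ and $s_0$, and produces arbitrary colors with $c_i\ge1$.
- If $q$ tests counter $i$ and $\ell$ is any location, then $\mathit{jump}_{q,\ell}$ requires $c_i\ge1$, moves from $\hat q$ to $\ell$, and produces arbitrary colors.
- $\mathit{switch}$ moves a token from $s_0$ to $s_1$.

The net is safe, and all transitions are monotone. Every reachable marking other than the initial one has the form $(\ell,x,s_j)$, with a location $\ell$ and colors $x$. It is reached by a $\mathit{fake}$ transition, a $\mathit{jump}$ transition, and possibly $\mathit{switch}$. We call a marking $(\hat q,x,s_j)$ *false* if the counter tested by $q$ is positive in $x$.

The first events $\mathit{go}$ and $\mathit{fake}_q$ are not cut-off events, since they mark pairwise different sets of places. As the order respects size, all events with $|[e]|=2$ are added before any event with $|[e]|\ge3$.

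Consider first the events after some $\mathit{fake}_q$. One of them is labeled $\mathit{switch}$. Its markings are exactly the false markings $(\hat q,x,s_1)$. No event depends on it, so all other events after $\mathit{fake}_q$ have only markings containing $s_0$. All such markings are already produced by the $\mathit{jump}$ events with $|[e]|=2$. Hence every added event with $|[e]|\ge3$ in this part is a cut-off event, and this part of the prefix is finite.

Now consider $\mathit{go}$ and the events after it. Call such an event *faithful* if $[e]$ follows the computation of the machine. A faithful event has a single marking, and this marking is not false. Different faithful events have different colors on $c_3$.

The only way to leave the computation is to move from a test state $q$ to $\hat q$ while the tested counter is positive. This requires an earlier increment, so the event has $|[e]|\ge3$. Its only marking is a false marking containing $s_1$. It is therefore a cut-off event, because of the $\mathit{switch}$ event after $\mathit{fake}_q$.

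Consequently, every event of the prefix whose markings contain $s_1$ is faithful or has only false markings. So no faithful event is a cut-off event. If the computation is infinite, a further faithful event can always be added. If it is finite, only finitely many events are added and the algorithm stops. ∎

By Lemma 1.1, each of these nets has a complete prefix of depth at most four. The undecidability thus comes from the cut-off criterion alone.

## 6. Conclusions and outlook

For safe nets with Presburger guards over $\mathbb N$ and monotone recurrent transitions, we gave a procedure that always terminates. It either constructs a complete finite prefix of the symbolic unfolding or reports that none exists. The decision problem is Ackermann-complete. The same procedure decides whether forward exploration terminates for monotone Presburger relations. Whether the original cut-off criterion finds a prefix, under a size-respecting order, is undecidable on this class even when one is known to exist.

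Two questions remain open. Our bound grows with the number of inner letters, because of Lemma 3.3, and we do not know whether compactness of monotone systems is primitive recursive for fixed $d$ and $r$. We also do not know whether compactness stays decidable when recurrent transitions may perform nested zero tests, for which reachability and semilinearity are decidable [10].
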